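# Midpoint Reflections for Hamiltonian Monte Carlo: Mixing on Convex Bodies at the Unconstrained Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflective Hamiltonian Monte Carlo (ReHMC) keeps leapfrog steps inside a constraint set by reflecting them where they hit the boundary. We ask whether this is the right place to reflect, and show that it is not. There is a well-conditioned truncated Gaussian on which ReHMC needs $\Omega(d)$ gradient evaluations, whatever the number of leapfrog steps. The cause is a first-order energy error, which vanishes exactly when the momentum turns at the *midpoint* of the step. We construct such a rule on every convex body. From a warm start, the resulting sampler needs $\widetilde O(\kappa\sqrt d)$ gradient evaluations for smooth targets, where $\kappa$ is the smoothness constant times the Poincaré constant. Under a Lipschitz Hessian and a gradient moment bound, it needs $\widetilde O(\kappa d^{1/4})$, or $\widetilde O(\kappa^{3/4}d^{1/4})$ for convex potentials. No regularity of the boundary is assumed.

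## 1. Introduction

Hamiltonian Monte Carlo (HMC) owes its efficiency in high dimension to the second-order accuracy of the leapfrog integrator. On $\mathbb R^d$, one leapfrog step per iteration gives warm-start mixing in $\widetilde O(\kappa\sqrt d)$ gradient evaluations (Wu et al., 2022). Longer trajectories reduce the dimension dependence to $d^{1/4}$ when the Hessian is Lipschitz in Frobenius norm (Chen et al., 2023), as predicted by Beskos et al. (2013).

For constrained targets, the usual modification replaces each straight position update by a billiard path (Neal, 2011; Mohasel Afshar & Domke, 2015; Chalkis et al., 2023). Lee, Park and Park (2026) give an $\widetilde O(\kappa d^2)$ bound for this algorithm on smooth convex bodies, with step-size conditions that involve the boundary curvature and the largest gradient. They attribute the loss in dimension to the divergence of nearby trajectories after reflection.

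These works take the reflection rule as given. It is the correct rule for the continuous dynamics, but a leapfrog drift is only a chord of the true trajectory. We therefore ask: *is the cost of a wall intrinsic, or does it come from reflecting in the wrong place?*

We show that it comes from the rule.

- Specular ReHMC can need $\Omega(d)$ gradient evaluations even with long or randomized trajectories. On a cube of fixed side, with trajectories of bounded duration, it needs $\Omega(\sqrt d)$ (Theorem 5.1).
- A speed-preserving boundary rule conserves energy for all linear potentials if and only if it turns at the midpoint of the step (Proposition 2.1).
- Every convex body admits a midpoint rule that uses no additional gradients and recovers the dimension dependences $d^{1/2}$ and $d^{1/4}$ above (Theorem 4.1).

The loss of accuracy at collisions is known in molecular dynamics (Leimkuhler et al., 2024). Houndonougbo et al. (2000) repair it by evaluating the force at collision times. On a cube, this takes order $d$ evaluations per unit time. Reflections away from the hit point appear in Neal (2003) and Skilling (2012) as a way to avoid computing intersections, and Kroupa et al. (2025) study their drawbacks. Our results show that a suitable rule of this kind is polynomially better than exact reflection.

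Among other samplers for general convex constraints, the best published gradient bound that we know is the $\widetilde O(\kappa\sqrt d)$ of Liu & Chewi (2026). It assumes an oracle that samples Gaussians restricted to the body, which we do not need. For smooth potentials on $\mathbb R^d$, algorithms other than leapfrog HMC achieve better rates than ours (Yuan et al., 2026; OpenAI, 2026), and we do not claim optimality among all samplers.

Section 2 identifies the error made by specular reflection. Section 3 gives the new rule, Section 4 its mixing bounds, and Section 5 the lower bounds. Section 6 discusses limitations.

## 2. Reflective Hamiltonian Monte Carlo

Let $K\subset\mathbb R^d$ be a convex body and let $\nu(q)\propto e^{-U(q)}\mathbf 1\{q\in K\}$ be the target. The mass matrix is the identity, $\eta$ is the step size, and $a:=\eta/2$. We reserve $\pi$ for the number. The letters $c,C$ denote positive universal constants.

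**Generic leapfrog step.** One step maps $(q,p)$ to $(q',p')$ by
$$u=p-a\nabla U(q),\qquad (q',u')=\mathrm{PositionUpdate}(q,u),\qquad p'=u'-a\nabla U(q').$$
Without constraints, $(q',u')=(q+\eta u,u)$. *Specular ReHMC* instead follows the billiard path in $K$ for time $\eta$. It draws $p\sim\mathcal N(0,I)$, takes $N$ steps, and accepts with probability $1\wedge e^{-\Delta}$, where $\Delta$ is the change in $U(q)+|p|^2/2$.

**Proposition 2.1** (Midpoint criterion). *Suppose the position update does not depend on $U$ and satisfies $|u'|=|u|$. The leapfrog step conserves energy for every linear potential if and only if*
$$q+au=q'-au'. \tag{1}$$

*Proof.* For $U=\langle v,\cdot\rangle$ we have $p=u+av$ and $p'=u'-av$, so
$$\Delta=\langle v,\;q'-q-a(u+u')\rangle. \tag{2}$$
This vanishes for all $v$ exactly when (1) holds. ∎

We call an update satisfying (1) a *midpoint rule*. If a specular step has one collision, at fraction $\vartheta$ of the step and with normal $n$, then (2) gives
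$$\Delta=\eta\,(2\vartheta-1)\,\langle u,n\rangle\langle v,n\rangle. \tag{3}$$
This error is of first order, and it occurs on flat walls.

**Examples.** For a box, move coordinate $i$ to $q_i+\eta u_i$ if that value is feasible. Otherwise leave $q_i$ unchanged and negate $u_i$. Nishimura et al. (2020) use a similar move with Laplace momentum.

For a ball centered at the origin, move straight if $q+\eta u\in K$. Otherwise set $y=q+au$, reflect $u$ in $y^\perp$ to obtain $u'$, and set $q'=y+au'$. Then $|q'|=|q|$. Both updates are reversible, volume-preserving midpoint rules.

## 3. A Midpoint Construction for General Convex Supports

The two examples rely on symmetry. For a general body, we attach the particle by a spring to the midpoint $y=q+au$, which may lie outside $K$. We give it an auxiliary momentum $w$ and let it oscillate inside $K$ for half a period.

**Algorithm 1** Arc step $\Phi_\theta(q,p,w)$, for $0\le\theta\le\pi$

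1. Set $u\leftarrow p-a\nabla U(q)$ and $y\leftarrow q+au$.
2. Solve $\dot q=aw$, $\dot w=(y-q)/a$ for time $\theta$, reflecting $w$ specularly at $\partial K$. Call the result $(q',w_\theta)$.
3. Set $u'\leftarrow(q'-y)/a$ and $p'\leftarrow u'-a\nabla U(q')$.
4. Output $(q',p',-w_\theta)$.

Condition (1) holds by construction, and $|u|^2+|w|^2$ is conserved. Until the first collision, the path is the ellipse
$$q_t=y+(q-y)\cos t+aw\sin t .$$
If there is no collision, $\Phi_\pi$ is therefore exactly the ordinary leapfrog step, and $w$ is unchanged.

Line 2 is the dynamics used by Pakman & Paninski (2014) for truncated Gaussians, and it does not involve $U$. Over half a period it acts as an over-relaxation (Adler, 1981) of the restricted Gaussian in the proximal sampler (Lee et al., 2021). Related auxiliary-variable constructions appear in Titsias & Papaspiliopoulos (2018) and Yuan et al. (2026).

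To avoid resonances, we give the first and last steps random lengths.

**Algorithm 2** Midpoint ReHMC with parameters $(\eta,N)$

1. With probability $1/2$, stay at $q$. Otherwise continue.
2. Draw independent $p,w\sim\mathcal N(0,I)$.
3. Draw two independent uniform points of $[0,N\pi]$. The multiples of $\pi$ cut the interval between them into pieces of lengths $\theta_1,\dots,\theta_n$.
4. Set $(q',p',w')\leftarrow\Phi_{\theta_n}\circ\dots\circ\Phi_{\theta_1}(q,p,w)$.
5. Move to $q'$ with probability $1\wedge e^{H(q,p,w)-H(q',p',w')}$, where $H:=U(q)+\frac12|p|^2+\frac12|w|^2$.

An iteration uses at most $N+1$ gradient evaluations, all at points of $K$.

**Proposition 3.1** (Validity). *For every convex body $K$, the map $\Phi_\theta$ is defined almost everywhere and preserves volume. Algorithm 2 is reversible with respect to $\nu$.*

The proof is in Appendix A.

## 4. Mixing Analysis

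**Proof strategy and relation to prior work.** We never compare trajectories from nearby points. The proof, given in Appendix B, rests on two identities that collisions do not affect. The first expresses the energy error through quantities that do not involve $K$. The second shows that the momentum along the gradient of a Neumann test function changes slowly.

We turn the second identity into a Poincaré inequality using the space-time method of Albritton et al. (2024) and Cao et al. (2023), with a resolvent test function as in Dolbeault et al. (2015). Eberle & Lörler (2024) and Du et al. (2026) apply such methods to continuous dynamics with specular reflection.

**Assumptions.**

(A1) $K$ is compact and convex, with nonempty interior.

(A2) $U\in C^2(K)$ and $-L_-I\preceq\nabla^2U\preceq LI$, where $0\le L_-\le L$.

For the faster rates we also use the following condition.

(A3) $U$ extends to $\mathbb R^d$ with the bounds in (A2), and
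$$\|\nabla^2U(x)-\nabla^2U(x')\|_F\le M|x-x'|,\qquad \|\nabla U\|_{L^\lambda(\nu)}\le G\sqrt\lambda\quad(\lambda\ge2).$$

One may always take $G=\sup_K|\nabla U|$. If $U$ is convex and has a global minimizer in $K$, one may take $G=C\sqrt{Ld}$ (Appendix B.4).

Let $C_P$ be the Poincaré constant of $\nu$, and put $\kappa:=\max\{1,LC_P\}$. If $U$ is $m$-strongly convex, then $\kappa\le L/m$. An initial law $\nu_0$ is *$\beta$-warm* if $\nu_0\le\beta\nu$.

**Theorem 4.1** (Mixing on every convex body). *Assume (A1) and (A2). Let $\nu_0$ be $\beta$-warm, let $\varepsilon\in(0,1)$, and put*
$$T:=N\eta,\qquad \Lambda:=1+C_P/T^2,\qquad \ell:=\log(eN\Lambda\beta/\varepsilon).$$
*Suppose that $T^2L_-\le1$ and that one of the following holds:*

*(i) $N\eta^2L\sqrt d\le c/\ell$;*

*(ii) (A3) holds and $\eta^2\big(L\sqrt d+T(M\sqrt d+LG)\big)\le c/\ell^{3/2}$.*

*Then the kernel $\mathcal T$ of Algorithm 2 satisfies $\|\nu_0\mathcal T^k-\nu\|_{\rm TV}\le\varepsilon$ for all $k\ge C\Lambda\log(2\beta/\varepsilon)$.*

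Below, $\widetilde O$ hides powers of $\log(e\kappa d\beta/\varepsilon)$.

**Corollary 4.2** (Gradient complexity). *With suitable $(\eta,N)$, Algorithm 2 reaches accuracy $\varepsilon$ with the following numbers of gradient evaluations:*

*(a) $\widetilde O(\kappa\sqrt d)$ under (A1) and (A2);*

*(b) $\widetilde O(\kappa d^{1/4})$ if (A3) also holds with $M\lesssim L^{3/2}$ and $G\lesssim\sqrt{Ld}$;*

*(c) $\widetilde O(\kappa^{3/4}d^{1/4})$ if, in addition to (b), $U$ is convex.*

*Proof.* Make the following choices, reducing $\eta$ by logarithmic factors. For (a), take $N=1$ and $\eta=L^{-1/2}d^{-1/4}$. For (b), take the same $\eta$ and $T=L^{-1/2}$. For (c), we have $L_-=0$; take $T=(\kappa/L)^{1/2}$ and $\eta=L^{-1/2}(\kappa d)^{-1/4}$. In each case the cost is $\widetilde O(N\Lambda)$. ∎

Part (a) gains a factor $d^{3/2}$ over the bound of Lee, Park and Park (2026), and involves neither the curvature nor the gradient scale. For Metropolis-adjusted kinetic Langevin on $\mathbb R^d$, Oberdörster (2026) obtains $\widetilde O((\kappa^{1/2}+M^{1/2}m^{-3/4})d^{1/4})$. Part (c) has this order when $M\asymp L^{3/2}$.

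*Remark 4.3* (Boundary work). The corollary counts gradients, not collisions. For constant $U$, the flux formula (5) shows that a full arc step has, in equilibrium, $\pi/2$ times as many collisions on average as a specular step of the same size.

**General bounded supports.** The convex-container-plus-thinning method of Lee, Park and Park (2026) applies unchanged. If the original support has mass $\alpha$ under the extended target, apply Theorem 4.1 to that target with accuracy $\alpha\varepsilon/2$.

## 5. Lower Bounds for Specular Reflection

We allow specular ReHMC to draw $(\eta,N)$ afresh at each iteration, independently of the state, from any fixed *tuning law*. The cost of $k$ iterations is $k\,\mathbb E[N]$.

**Theorem 5.1.** *There is a universal $\varepsilon_0>0$ such that the following hold.*

*(a) For every $d\ge6$ divisible by $3$, there are a box $K$ centered at the origin, a quadratic form $U$ with $\frac12I\preceq\nabla^2U\preceq3I$, and a $2$-warm start with the following property. For every tuning law with $\eta\le d$, specular ReHMC needs cost at least $cd$ to reach accuracy $\varepsilon_0$.*

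*(b) Fix $T_0\ge1$ and $d\ge2$. Let $K=[0,5T_0^2]^d$ and $U(q)=\sum_iq_i$. From a suitable $2$-warm start, every tuning law with $N\eta\le T_0$ needs cost at least $c(T_0)\sqrt d$ to reach accuracy $\varepsilon_0$.*

The cap $\eta\le d$ is far above the stability limit of leapfrog. Part (b) is a boundary analogue of the loss found by Dinh et al. (2024) for potentials with kinks. In part (a), collisions give the kicks in the thin directions of the box effectively random signs, so the energy error grows along the trajectory.

By Theorem 4.1, Algorithm 2 needs $\widetilde O(d^{1/4})$ gradient evaluations on the target in (a). On the target in (b), it needs $O(\log(2\beta/\varepsilon))$.

## 6. Conclusions

A convex wall need not worsen the dimension dependence of leapfrog HMC. Specular reflection can raise the gradient cost to order $d$, while turning at the midpoint restores $d^{1/4}$.

Our upper bounds assume a warm start and exact computation of collisions. They are proved for the arc rule, and not for the two closed-form rules of Section 2. The lower bounds concern the identity mass matrix, and the box in Theorem 5.1(a) is very thin in some directions. We have not run numerical experiments.

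## Organization of the Appendix

Appendix A proves Proposition 3.1 and sets up the path measures. Appendix B proves Theorem 4.1, and Appendix C proves Theorem 5.1.

## A. Details of the Midpoint Construction

### A.1. Proof of Proposition 3.1

Fix $y$, and let $\phi_t$ be the oscillator flow without walls. It preserves volume. Let $\sigma$ be surface measure on $\partial K$; the outer normal $n$ is unique $\sigma$-almost everywhere. The map $(t,q,w)\mapsto\phi_t(q,w)$ on $\mathbb R\times\partial K\times\mathbb R^d$ is locally Lipschitz, with Jacobian $a|\langle w,n\rangle|$.

By the area formula, almost every orbit meets $\partial K$ only transversally and only where $n$ is unique. Moreover, Lebesgue measure on the arcs crossing $K$ equals $d\varrho\,dt$, where $d\varrho=a|\langle w,n\rangle|\,d\sigma\,dw$. This holds whether arcs are labelled by entry or by exit. Hence the map from entry to exit preserves $\varrho$, and so does reflection.

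On orbits that meet the boundary, the reflected motion is thus the suspension flow of a $\varrho$-preserving bijection, and it preserves volume. Since $\varrho$ is finite on sublevel sets of the oscillator energy, Poincaré recurrence shows that the flight times have infinite sum almost everywhere. The remaining orbits move freely.

The changes of variables $p\mapsto y$ and $y\mapsto p'$ have absolute Jacobians $a^d$ and $a^{-d}$, so $\Phi_\theta$ preserves volume.

Let $R(q,p,w)=(q,-p,w)$. Starting Algorithm 1 from $R\Phi_\theta(q,p,w)$ produces the same $y$ and retraces the arc, so $R\Phi_\theta$ is an involution. Consequently,
$$(\Phi_{\theta_n}\cdots\Phi_{\theta_1})^{-1}=R\,\Phi_{\theta_1}\cdots\Phi_{\theta_n}R.$$
The law of $(\theta_1,\dots,\theta_n)$ is invariant under reversal, and $H\circ R=H$. The substitution $z'=R\Phi_{\theta_n}\cdots\Phi_{\theta_1}z$ in the measure $(e^{-H(z)}\wedge e^{-H(z')})\,dz$ now gives detailed balance. ∎

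### A.2. Paths

Along an arc, define $p_t:=(y-q_t)/a+a\nabla U(q_t)$. Then $p_0=p$ and $p_\theta=-p'$. Between collisions,
$$\dot q=aw,\qquad \dot w=p-a\nabla U(q),\qquad \dot p=-w+a^2\nabla^2U(q)\,w. \tag{4}$$
A collision changes only $w$.

Put $S:=N\pi$. A *path* $Z_t=(q_t,p_t,w_t)$, $0\le t\le S$, follows (4) with reflections and negates both $p$ and $w$ at each positive multiple of $\pi$. We take paths to be right-continuous. If line 3 of Algorithm 2 draws the times $s<t$, the proposal from $Z_s$ has the position and energy of $Z_t$.

Let $\mathfrak m$ be the measure on paths under which $Z_0$, and hence every $Z_t$, has Lebesgue distribution. Appendix A.1 gives, for $\varphi\ge0$,
$$\int\sum_{\text{collisions }t}\varphi(Z_{t-})\,d\mathfrak m=S\int\varphi\;a\langle w,n\rangle_+\,d\sigma\,dp\,dw. \tag{5}$$

Let $\mathbb P_t$ be the probability measure proportional to $e^{-H(Z_t)}\mathfrak m$. Under $\mathbb P_t$, the state $Z_t$ has law $\bar\nu:=\nu\otimes\mathcal N(0,I_{2d})$. Also $d\mathbb P_s/d\mathbb P_t=e^{H(Z_t)-H(Z_s)}$. The Dirichlet form of lines 2–5 of Algorithm 2 is
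$$\mathcal E(f)=\frac1{2S^2}\int_0^S\!\!\int_0^S\!\!\int\big(f(q_t)-f(q_s)\big)^2\,d(\mathbb P_s\wedge\mathbb P_t)\,ds\,dt. \tag{6}$$

## B. Proof of Theorem 4.1

Throughout, $\|\cdot\|_\lambda$ is the $L^\lambda(\bar\nu)$ norm, with the Frobenius norm for matrices. Either step-size condition implies $a^2L\le1$. For a universal $\delta\in(0,1]$, to be fixed in Lemma B.4, let
$$\mathcal G:=\Big\{\max_tH(Z_t)-\min_tH(Z_t)\le\delta\Big\}.$$

### B.1. The energy error

**Lemma B.1.** *Let $\lambda\ge\max\{2,\log(N+1)\}$. There is $c_\delta>0$ such that $\mathbb P_s(\mathcal G^c)\le e^{-\lambda}$ for every $s$, provided that either*

*(i) $\lambda N\eta^2L\sqrt d\le c_\delta$, or*

*(ii) (A3) holds and $\lambda^{3/2}\eta^2(L\sqrt d+T\Theta)\le c_\delta$, where $\Theta:=M\sqrt d+LG$.*

*Proof.* *Step 1: Localization.* The function $t\mapsto H(Z_t)$ is continuous. By (4), its derivative is
$$Q:=a^2\langle p,\nabla^2U(q)w\rangle,\qquad\text{and}\qquad\|Q\|_\lambda\le C\lambda a^2L\sqrt d.$$
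Let $\mathcal I$ be the largest interval containing $s$ on which $|H(Z_t)-H(Z_s)|\le\delta/2$, and let $\Xi$ be the maximum of this difference over $\mathcal I$. On $\mathcal G^c$ we have $\Xi=\delta/2$. By Markov's inequality, it suffices to prove $\|\Xi\|_{L^\lambda(\mathbb P_s)}\le\delta/(2e)$.

On $\{t\in\mathcal I\}$ we have $d\mathbb P_s/d\mathbb P_t\le2$. Hence, for any function $F$,
$$\|\mathbf 1_{t\in\mathcal I}F(Z_t)\|_{L^\lambda(\mathbb P_s)}\le2\|F\|_\lambda. \tag{7}$$
Since $\Xi\le\int_{\mathcal I}|Q(Z_t)|\,dt$, case (i) follows from Minkowski's inequality.

*Step 2: A quantity conserved along arcs.* With $y=q+ap-a^2\nabla U(q)$, define
$$b(q,p):=U(y)-U(q)-a\langle\nabla U(q),p\rangle+\tfrac{a^2}2|\nabla U(q)|^2 .$$
Then
$$H+b=U(y)+\frac{|y-q|^2}{2a^2}+\frac{|w|^2}2,$$
which is constant along each arc, including at collisions. At a multiple of $\pi$, it jumps by $D(q,p):=b(q,p)-b(q,-p)$. Thus, for integers $j<k$,
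$$H(Z_{k\pi})-H(Z_{j\pi})=b(Z_{j\pi})-b(Z_{k\pi})+\sum_{i=j+1}^kD(Z_{i\pi}). \tag{8}$$

*Step 3: Moments.* We use the Maurey–Pisier inequality (Pisier, 1986). For a locally Lipschitz vector-valued function $F$ of a standard Gaussian $p$, and $\lambda\ge2$, it gives
$$\|F-\mathbb EF\|_{L^\lambda}\le C\sqrt\lambda\,\big\|\,\|\nabla_pF\|_F\big\|_{L^\lambda}. \tag{9}$$
Put $x:=q-a^2\nabla U(q)$ and $\bar b(q):=\mathbb E_pb(q,p)$, and let
$$\zeta:=\nabla U(x+ap)+\nabla U(x-ap)-2\nabla U(q).$$
Direct differentiation gives
$$\nabla_pb=a\big(\nabla U(y)-\nabla U(q)\big),\qquad\nabla_pD=a\zeta,\qquad\nabla\bar b=\tfrac12\big(I-a^2\nabla^2U(q)\big)\mathbb E_p\zeta .$$

The function $\operatorname{tr}\nabla^2U$ is $M\sqrt d$-Lipschitz, and
$$\mathbb E_pU(x+ap)-U(x)=\frac12\int_0^{a^2}\mathbb E_p\operatorname{tr}\nabla^2U(x+\sqrt h\,p)\,dh.$$
Taking gradients in $x$ gives $|\mathbb E_p\zeta|\le a^2M\sqrt d+2a^2L|\nabla U(q)|$. We also have $\|\nabla_p\zeta\|_F\le2a^2M|p|$, so (9) yields $\|\zeta\|_\lambda\le C\lambda a^2\Theta$.

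The function $D$ is odd in $p$, and $|\nabla_pb|\le a^2L(|p|+a|\nabla U(q)|)$. Applying (9) again,
$$\|D\|_\lambda+a\|\langle\nabla\bar b,w\rangle\|_\lambda\le C\lambda^{3/2}a^3\Theta,\qquad\|b-\bar b\|_\lambda\le C\lambda a^2L(\sqrt d+aG). \tag{10}$$

*Step 4: Summation.* For $t\in\mathcal I$, apply (8) between the first and last multiples of $\pi$ that lie between $s$ and $t$, if there are any. Integrate $Q$ over the remaining pieces. Since $\frac d{dt}\bar b(q_t)=a\langle\nabla\bar b,w\rangle$,
$$\Xi\le2\max_k\int_{\mathcal I\cap[k\pi,(k+1)\pi]}|Q|\,dt+2\max_{k\pi\in\mathcal I}|b-\bar b|(Z_{k\pi})+\sum_{k\pi\in\mathcal I}|D(Z_{k\pi})|+a\int_{\mathcal I}|\langle\nabla\bar b,w\rangle|\,dt .$$
Each maximum costs a factor $(N+1)^{1/\lambda}\le e$ in $L^\lambda$. By (7) and (10),
$$\|\Xi\|_{L^\lambda(\mathbb P_s)}\le C\lambda^{3/2}\big(a^2L\sqrt d+Na^3\Theta\big).$$
This proves case (ii). ∎

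### B.2. A slowly varying momentum

Fix a measurable $f$ with $|f|\le1$. Let $g$ minimize $\|f-g\|_2^2+T^2\|\nabla g\|_2^2$ over $H^1(K)$, and let $\mathcal K$ be the minimum. Put $r:=f-g$ and $\mathcal Lg:=\operatorname{tr}\nabla^2g-\langle\nabla U,\nabla g\rangle$.

**Lemma B.2.** *We have $|g|\le1$, $g\in H^2(K)$, $\partial_ng=0$ on $\partial K$, and $r=-T^2\mathcal Lg$. Moreover,*
$$\|\mathcal Lg\|_2+\|\nabla^2g\|_2+a\|\nabla^2U\,\nabla g\|_2+\|\nabla g\|_4^2\le C\sqrt{\mathcal K}/T^2.$$

*Proof.* Truncating to $[-1,1]$ does not increase the functional, so $|g|\le1$. The Euler–Lagrange equation is the weak Neumann problem $g-T^2\mathcal Lg=f$, and $\mathcal K=\int f(f-g)\,d\nu$.

Suppose first that $\partial K$ is smooth. Then $g\in H^2(K)$. The weighted Reilly formula and the convexity of $K$ give
$$\|\nabla^2g\|_2^2+\int\langle\nabla g,\nabla^2U\nabla g\rangle\,d\nu\le\|\mathcal Lg\|_2^2;$$
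see Eberle & Lörler (2024, Lemma 1 and Corollary 4). Put $V:=\nabla^2U+L_-I\succeq0$. Since $T^2L_-\le1$,
$$\|\nabla^2g\|_2^2+\int\langle\nabla g,V\nabla g\rangle\,d\nu\le\mathcal K/T^4. \tag{11}$$

For general $K$, approximate as in Grisvard (1985, Section 3.2). Take smooth convex bodies $K_j\uparrow K$, with minimizers $g_j$. Extend $g_j$ and its first two derivatives by zero. These extensions are bounded in $L^2(K)$, so along a subsequence they converge weakly to an $H^2(K)$ function and its derivatives. The weak equation passes to the limit, so this function is $g$ and its normal trace vanishes. The minima converge by the formula for $\mathcal K$, and (11) follows from weak lower semicontinuity.

Since $0\preceq V\preceq2LI$,
$$|\nabla^2U\nabla g|^2\le4L\langle\nabla g,V\nabla g\rangle+2LL_-|\nabla g|^2.$$
Together with $a^2L\le1$, this bounds the third term.

For the last term, put $\psi:=\min\{|\nabla g|^2,j\}$ and test the equation against $g\psi\in H^1(K)$:
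$$\|\psi\|_2^2\le\int\psi|\nabla g|^2d\nu\le\|\psi\|_2\big(\|\mathcal Lg\|_2+2\|\nabla^2g\|_2\big).$$
Now let $j\to\infty$. ∎

Write $\theta:=t\bmod\pi$, and define
$$A:=\langle\nabla g,p\rangle,\qquad B:=\langle\nabla g,w\rangle,\qquad J:=A\cos\theta+B\sin\theta,$$
$$R_1:=\langle p,\nabla^2g\,w\rangle+a\langle\nabla g,\nabla^2U\,w\rangle,\qquad R_2:=\langle w,\nabla^2g\,w\rangle-\langle\nabla U,\nabla g\rangle .$$

**Lemma B.3.** *Along $\mathfrak m$-almost every path, $g(q_t)$ and $J$ have absolutely continuous versions on $[0,S]$, and*
$$\tfrac d{dt}g(q_t)=aB,\qquad\dot J=a(R_1\cos\theta+R_2\sin\theta).$$

*Proof.* First replace $g$ by any smooth function. Equation (4) gives $\dot A=-B+aR_1$ and $\dot B=A+aR_2$, and hence both formulas between collisions. At a multiple of $\pi$, both $A$ and $\cos\theta$ change sign while $\sin\theta=0$, so $J$ is continuous there. At a collision, $J$ jumps by $-2\sin\theta\,\langle w,n\rangle\,\partial_ng$.

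Now take smooth $g_j\to g$ in $H^2(K)$. By the trace theorem, $\partial_ng_j\to0$ in $L^1(\sigma)$. Restrict $\mathfrak m$ to paths on which $\max_tH(Z_t)$ is below a fixed constant. Along these paths the momenta are bounded. The functions above and their stated derivatives converge in $L^1(d\mathfrak m\,dt)$. By (5), the sum of the absolute jumps tends to zero in $L^1(\mathfrak m)$. Passing to a subsequence gives both identities, in the sense of distributions, along almost every path. ∎

### B.3. A weak Poincaré inequality

**Lemma B.4.** *There is a universal $\delta$ with the following property. If $\mathbb P_t(\mathcal G^c)\le e^{-\lambda}$ for all $t$, then every bounded $f$ satisfies*
$$\operatorname{Var}_\nu f\le C\Lambda\big(\mathcal E(f)+e^{-\lambda}\|f\|_\infty^2\big).$$

*Proof.* Assume $|f|\le1$. Let $\chi(t):=\sin(t/N)$, which vanishes at $0$ and $S$. Define the functions of the state
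$$Y_t:=\dot\chi J+a\chi(R_1\cos\theta+R_2\sin\theta),\qquad W_t:=rY_t-a\chi JB .$$
Gaussian integration gives
$$\|R_1\|_2^2=\|\nabla^2g\|_2^2+a^2\|\nabla^2U\nabla g\|_2^2,\qquad\|R_2\|_2^2=2\|\nabla^2g\|_2^2+\|\mathcal Lg\|_2^2.$$
Using Lemma B.2, $|r|\le2$ and $a=T/(2N)$, we obtain
$$\|Y_t\|_2+\|W_t\|_2\le\frac{C\sqrt{\mathcal K}}{NT},\qquad\|W_t\|_1\le\frac{C\mathcal K}{NT}. \tag{12}$$

Let $\bar f:=S^{-1}\int_0^Sf(q_t)\,dt$. By Lemma B.3, $Y_t(Z_t)=\frac d{dt}(\chi J)$, which integrates to zero. Writing $f=r+g$ and integrating the $g$ term by parts gives
$$X:=\int_0^S\big(f(q_t)-\bar f\big)Y_t(Z_t)\,dt=\int_0^SW_t(Z_t)\,dt .$$
We estimate $\mathbb E_0[\mathbf 1_{\mathcal G}X]$ from each expression. On $\mathcal G$, every density $d\mathbb P_s/d\mathbb P_t$ lies in $[e^{-\delta},e^\delta]$.

*Upper bound.* By (6),
$$\mathbb E_0\Big[\mathbf 1_{\mathcal G}\int_0^S(f(q_t)-\bar f)^2dt\Big]\le e^\delta S\,\mathcal E(f).$$
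Cauchy–Schwarz and (12) then give
$$|\mathbb E_0[\mathbf 1_{\mathcal G}X]|\le C\sqrt{\mathcal E(f)\,\mathcal K}/T. \tag{13}$$

*Lower bound.* Under $\bar\nu$, the conditional means of $J$, $R_1$, $R_2$ and $JB$ given $q$ are $0$, $0$, $\mathcal Lg$ and $|\nabla g|^2\sin\theta$. Since $\mathcal Lg=-r/T^2$,
$$\int W_t\,d\bar\nu=-a\chi(t)\sin\theta\;\mathcal K/T^2 .$$
On the middle half of $[0,S]$ we have $\chi\ge1/\sqrt2$. The integral of $\sin\theta=|\sin t|$ over any interval of length $\pi/2$ is at least $2-\sqrt2$. Hence $a\int_0^S\chi\sin\theta\,dt\ge T/5$. Furthermore,
$$\Big|\mathbb E_0[\mathbf 1_{\mathcal G}W_t(Z_t)]-\int W_t\,d\bar\nu\Big|\le(e^\delta-1)\|W_t\|_1+e^{-\lambda/2}\|W_t\|_2 .$$
Integrating in $t$ and using (12),
$$-\mathbb E_0[\mathbf 1_{\mathcal G}X]\ge\Big(\frac15-C\delta\Big)\frac{\mathcal K}T-Ce^{-\lambda/2}\frac{\sqrt{\mathcal K}}T. \tag{14}$$

Fix $\delta$ so that $C\delta\le1/10$. Then (13) and (14) give $\mathcal K\le C(\mathcal E(f)+e^{-\lambda})$. Finally,
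$$\sqrt{\operatorname{Var}_\nu f}\le\|r\|_2+\sqrt{C_P}\,\|\nabla g\|_2\le\sqrt{\Lambda\mathcal K}.\qquad∎$$

*Proof of Theorem 4.1.* Take $\lambda=C'\ell$ with $C'$ large, and then take $c$ small enough for Lemma B.1 to apply. Let $h_k:=d(\nu_0\mathcal T^k)/d\nu$, so that $0\le h_k\le\beta$. The kernel $\mathcal T$ is reversible and positive semidefinite, with Dirichlet form $\mathcal E/2$. By Lemma B.4,
$$\operatorname{Var}h_{k+1}\le\operatorname{Var}h_k-\tfrac12\mathcal E(h_k)\le\Big(1-\frac1{2C\Lambda}\Big)\operatorname{Var}h_k+\tfrac12\beta^2e^{-\lambda}.$$
Therefore $\operatorname{Var}h_k\le\beta e^{-k/(2C\Lambda)}+C\Lambda\beta^2e^{-\lambda}$, which is at most $\varepsilon^2$ for the stated $k$. The total variation distance is at most $\frac12\sqrt{\operatorname{Var}h_k}$. ∎

### B.4. The gradient moment for convex potentials

Translate so that $0\in K$ is a global minimizer and $U(0)=0$. Convexity gives $U(x/2)\le U(x)/2$ and $K/2\subset K$, so $\int e^{U/2}d\nu\le2^d$. Since $|\nabla U|^2\le2LU$, it follows that $\|\nabla U\|_\lambda\le C\sqrt{L(d+\lambda)}$.

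## C. Proof of Theorem 5.1

### C.1. Reduction to one block

In both parts, the target is a product of $n\ge d/3$ identical blocks, with $n\ge2$. The specular leapfrog map acts separately on each block. Let $\Delta$ be the energy error of one block after $N$ steps from equilibrium. Volume preservation gives $\mathbb Ee^{-\Delta}=1$, so
$$\mathbb Ee^{-\Delta/2}=1-h,\qquad h:=\tfrac12\mathbb E(1-e^{-\Delta/2})^2 .$$

Let $f$ be the first coordinate clipped to $[0,1]$. In both examples below, $\operatorname{Var}_\nu f\ge2\varepsilon_0$ for a universal $\varepsilon_0>0$. Use $1\wedge e^{-x}\le e^{-x/2}$, the independence of the blocks, and Cauchy–Schwarz in the first block. This bounds the Dirichlet form of specular ReHMC by
$$\mathcal E_{\eta,N}(f)\le\big(\mathbb E|f(q_N)-f(q_0)|^4\big)^{1/2}e^{-(n-1)h}\le C\min\{1,N^2\eta^2\}\,e^{-dh/6}. \tag{15}$$
For the last inequality, note that reflections preserve the speed of each coordinate. When $N\eta\le1$, the discrete Gronwall inequality therefore bounds the displacement of the first coordinate by $CN\eta(1+|q_{0,1}|+|p_{0,1}|)$.

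Start the chain from the $2$-warm density $1+f-\nu(f)$. Since $1-x^k\le k(1-x)$ on $[-1,1]$, the spectral theorem shows that the law $\nu_k$ after $k$ iterations satisfies
$$\|\nu_k-\nu\|_{\rm TV}\ge\nu_k(f)-\nu(f)\ge\operatorname{Var}_\nu f-k\,\mathbb E[\mathcal E_{\eta,N}(f)].$$
It thus suffices to prove $\mathcal E_{\eta,N}(f)\le CN/d$ in (a), and $\mathcal E_{\eta,N}(f)\le C(T_0)N/\sqrt d$ in (b).

### C.2. Proof of part (a)

Each block has coordinates $(z_1,z_2,x)\in[-1/\rho,1/\rho]^2\times[-\rho,\rho]$ and potential
$$\tfrac12(\omega_1z_1^2+\omega_2z_2^2+x^2)+\tfrac14x(z_1+z_2),\qquad\omega_1=1,\quad\omega_2=e.$$
By Gershgorin's theorem, the Hessian has spectrum in $[\frac12,3]$.

**Lemma C.1.** *For every $d$ and all sufficiently small $\rho$, we have $h\ge c\min\{1,N\eta^2\}$ for all $\eta\in[1/d,d]$ and $N\le d$.*

*Proof.* By compactness, it suffices to fix $N$ and bound $\liminf h$ along any sequence on which $\rho\to0$ and the step size converges to some $\eta>0$.

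*Step 1: Unfolding.* Let $\operatorname{tri}$ be the $4$-periodic triangle wave that equals the identity on $[-1,1]$. Write $x=\rho\operatorname{tri}(\phi)$, choosing the initial branch by a fair coin. The variable $\rho\phi$ then performs leapfrog without walls, and its force at step $k$ is multiplied by $s_k:=\operatorname{tri}'(\phi_k)\in\{\pm1\}$. Denote its initial momentum by $v$.

Let $\xi\in\mathbb R^5$ collect $v$ and the initial positions and momenta of $z_1,z_2$. Up to a total variation error that tends to zero, we may assume the following:

- the entries of $\xi$ are independent centered Gaussians, with $\operatorname{Var}z_i=1/\omega_i$ and standard momenta;
- $\phi_0$ is uniform on $\mathbb R/4\mathbb Z$ and independent of $\xi$;
- the walls $|z_i|=1/\rho$ are absent.

Let $z^0_{i,k}$ be the leapfrog orbit of the uncoupled oscillator, and put $F_k:=\frac14(z^0_{1,k}+z^0_{2,k})$. In terms of Chebyshev polynomials,
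$$z^0_{i,k}=\mathsf T_k(\gamma_i)\,z_{i,0}+\eta\,\mathsf U_{k-1}(\gamma_i)\,p_{i,0},\qquad\gamma_i:=1-\omega_i\eta^2/2. \tag{16}$$

*Step 2: The signs become independent.* Fix $\varsigma\in\{\pm1\}^{N+1}$, and run the recursion with $\varsigma_k$ in place of $s_k$. By linearity, the resulting phases satisfy
$$\phi^\varsigma_k=\phi_0+\frac{l_k(\xi)}\rho+\sum_{j<k}c_{kj}\operatorname{tri}(\phi^\varsigma_j). \tag{17}$$
The coefficients $c_{kj}$ are polynomials in $\eta$ that depend on $\varsigma$ but not on $\rho$. The linear forms $l_k$ are determined by
$$l_0=0,\qquad l_1=\eta v-\tfrac12\eta^2\varsigma_0F_0,\qquad l_{k+1}-2l_k+l_{k-1}=-\eta^2\varsigma_kF_k .$$

Since $\omega_2/\omega_1$ is transcendental, at least one of $\gamma_1,\gamma_2$ is transcendental. By (16), the forms $F_1,\dots,F_{N-1}$ are then linearly independent over $\mathbb Q$. None of them involves $v$, so $l_1,\dots,l_N$ are also linearly independent over $\mathbb Q$.

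Every nontrivial integer combination of the $l_k/\rho$ is thus a linear form whose norm tends to infinity. The Gaussian characteristic function shows that $(l_k/\rho\bmod4)_{k=1}^N$ converges in law to the uniform distribution on the torus, independently of $(\xi,\phi_0)$. The triangular map (17) is continuous and preserves the uniform distribution. Hence $(\phi^\varsigma_k)_{k=0}^N$ is asymptotically uniform and independent of $\xi$.

By induction on $k$, the true signs equal $\varsigma$ exactly when $\operatorname{tri}'(\phi^\varsigma_k)=\varsigma_k$ for all $k$. It follows that $(s_0,\dots,s_N)$ converges in law, jointly with $\xi$, to independent fair signs that are independent of $\xi$.

*Step 3: The limiting error.* Let $\tau_0=\tau_N=\frac12$ and $\tau_k=1$ otherwise. The error $\Delta$ converges in law to
$$\Delta_\infty=\Delta_z+v\Sigma+\tfrac12\Sigma^2,\qquad\Sigma:=-\eta\sum_{k=0}^N\tau_ks_kF_k,$$
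where $\Delta_z$ is the energy error of the uncoupled oscillators. Here $v$ is independent of $(\Delta_z,\Sigma)$.

The identity $\mathsf T_k^2+(1-\gamma^2)\mathsf U_{k-1}^2=1$ and the inequality $1-\gamma_1^2\le\eta^2$ give $\mathbb EF_k^2\ge1/16$. Thus $\mathbb E\Sigma^2\ge N\eta^2/32$. The fourth moments of signs and Gaussians give $\mathbb E\Sigma^4\le9(\mathbb E\Sigma^2)^2$. By the Paley–Zygmund inequality, $|\Sigma|\ge\eta\sqrt N/8$ with probability at least $1/36$.

Given $(\Delta_z,\Sigma)$, the variable $\Delta_\infty$ is Gaussian with variance $\Sigma^2$. So $|\Delta_\infty|\ge|\Sigma|/2$ with conditional probability at least $1/2$. Therefore
$$\liminf h\ge\tfrac12\mathbb E(1-e^{-\Delta_\infty/2})^2\ge c\min\{1,N\eta^2\}.\qquad∎$$

If $N>d$ or $\eta<1/d$, then (15) gives $\mathcal E_{\eta,N}(f)/N\le C\min\{1/N,\eta\}\le C/d$. Otherwise, put $b:=\min\{1,N\eta^2\}$. By (15) and Lemma C.1,
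$$\mathcal E_{\eta,N}(f)/N\le Cb\,e^{-cdb}\le C/d.\qquad∎$$

### C.3. Proof of part (b)

Here each block is one coordinate. Suppose its initial momentum $p$ lies in $[-3T_0,-2T_0]$. Until the first collision, its downward speed in step $k=0,\dots,N-1$ is
$$u_k=|p|+\eta(k+\tfrac12)\in[2T_0,4T_0].$$
Consider initial positions of the form
$$q=\eta\Big(\sum_{j<k}u_j+\vartheta u_k\Big),\qquad0\le k<N,\quad0<\vartheta\le\tfrac14 .$$
They lie in $[0,4T_0^2]$ and form a set of length at least $N\eta/2$.

From such a position, the particle hits $0$ at fraction $\vartheta$ of step $k$. It then moves upward until the end of the trajectory and stays below $4T_0^2$. There is exactly one collision, so (3) gives $\Delta=\eta u_k(1-2\vartheta)\ge\eta$.

This event has probability at least $c(T_0)N\eta$. Since $\eta\le T_0$, we get $h\ge c(T_0)N\eta^3$. By (15),
$$\frac{\mathcal E_{\eta,N}(f)}N\le C\sqrt{N\eta}\,\sqrt{N\eta^3}\;e^{-c(T_0)\,dN\eta^3}\le\frac{C(T_0)}{\sqrt d}.\qquad∎$$
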